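# Which Weak Supervision Can Replace Which? A Computational Classification of N-Tuples Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-tuples learning trains a classifier on groups of instances whose hidden labels satisfy a known constraint. Huang et al. placed all binary constraints in one framework and derived an unbiased risk estimator under a rank condition. This paper determines when one supervision can replace another in polynomial-time learning, for any number of classes and any tuple lengths. Assuming indistinguishability obfuscation and an injective pseudorandom generator, replacement is possible exactly when tuples of the second kind can be assembled from pieces of tuples of the first kind. This is a linear-programming condition. It shows that the rank condition is necessary for replacing pointwise supervision, and it decides when unlabeled data are redundant. For two classes and noisy annotation, the criterion becomes inclusion between additive semigroups of integers, and it holds in the distribution-free PAC model. For example, with balanced classes, similarity of pairs and parity of triples are incomparable, and both are strictly weaker than noisy labels.

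**Index Terms:** Weakly-supervised learning, N-tuples learning, reductions, computational separations, numerical semigroups.

## I. Introduction

Weakly-supervised learning replaces exact labels by cheaper information. Standard examples are positive and unlabeled data [2], noisy labels [3], and two unlabeled sets with different class proportions [4]. Pairwise supervision instead reports a relation, such as similarity [5] or comparison [6]. A common way to handle a new setting is to reduce it to an old one, as Blum and Kalai did for multiple-instance examples [7].

Huang, Li, Hua and Yang [1] consider all constraints on $N$ binary labels at once. They motivate N-tuples as more expressive than pairs, emphasize the benefit of unlabeled data, and obtain an unbiased risk estimator when a matrix of label marginals has full column rank. Their framework raises a basic question. **When can everything that is efficiently learnable from one supervision also be learned efficiently from another?**

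Earlier work gives sufficient conditions for rewriting a risk [1], [8], [9] and criteria for statistical learnability [10]. For random and planted constraint satisfaction, lower bounds against restricted algorithms depend on the degree of independence of the constraint [11], [12]. For fixed $N$, those gaps in sample size are polynomial. To our knowledge, no necessary and sufficient condition was known for arbitrary polynomial-time learners.

The contributions are as follows.

- **A complete criterion.** One supervision replaces another if and only if it produces the other by cutting and regrouping tuples (Theorem 1). Necessity uses a cryptographic assumption and places no restriction on the form of the learner.
- **Consequences for existing tasks.** The criterion settles the roles of the rank condition and of unlabeled data. It also shows that balanced similar tuples become strictly more powerful as $N$ grows (Section IV).
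- **A classification by semigroups.** Up to annotation noise, a binary constraint is characterized by the semigroup generated by its nonzero Fourier levels. The separations hold for distribution-free learning of concept classes (Theorem 3).

Theorem 1 is a computational analogue of Blackwell's comparison of experiments [13]. The closest earlier results concern wiretap coding, which is computationally possible exactly when the eavesdropper cannot simulate the receiver's channel. Ishai et al. proved this with ideal obfuscation [14], and then for binary-input channels under the assumptions used here [15]. From them we take the idea of obfuscating a statistical test and disabling it through list decoding and a pseudorandom generator.

Their eavesdropper sees one noisy copy of a fixed-length message. A learner can draw far more observations than the size of the program, select among them, and recombine their parts. The new ingredient is a code that can be decoded from every such selection that passes the test (Lemma 2).

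## II. Preliminaries

Fix $K\ge2$ classes and a known prior $\tau$ with positive entries. The class-conditional distributions $\mathbf p=(p_a)_{a\in[K]}$ are unknown. The risk is $R(g)=\sum_a\tau_a\,p_a(g\ne a)$, and $R^*$ is the Bayes risk. Distances between laws are in total variation.

A *source* of arity $k$ is a law $\nu$ on $[K]^k$. An *observation* from $\nu$ is obtained by drawing hidden labels $\mathbf y\sim\nu$ and then drawing $x_j\sim p_{y_j}$ independently. A *supervision* $\mathcal M$ is a finite set of sources in which every class occurs somewhere with positive probability. A learner may request independent observations from any of its sources.

Let $S$ be a nonempty proper subset of $[K]^N$, denoted $\mathcal Y^{\rm sub}$ in [1]. The setting of [1] is $K=2$ with

$$\mathcal M_S=\{\mu_S,\tau\},\qquad \mu_S(\mathbf y)\propto\mathbf 1[\mathbf y\in S]\prod_j\tau_{y_j}.$$

The arity-one source $\tau$ supplies unlabeled data from $p=\sum_a\tau_ap_a$.

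A *learning problem* is a sequence of families $\mathcal F_\kappa$ of vectors $\mathbf p$ on $\{0,1\}^{\mathrm{poly}(\kappa)}$. It is *efficiently learnable* from $\mathcal M$ if some algorithm running in time $\mathrm{poly}(\kappa,1/\epsilon)$ outputs, with probability at least $2/3$, a circuit $g$ with $R(g)\le R^*+\epsilon$. This is required for all large $\kappa$, all $\epsilon>0$ and all $\mathbf p\in\mathcal F_\kappa$. Sources stay fixed as $\kappa$ grows, and algorithms may toss coins with finitely many fixed biases.

We write $\mathcal M\succeq\mathcal M'$, and say that $\mathcal M$ *replaces* $\mathcal M'$, if every problem efficiently learnable from $\mathcal M'$ is efficiently learnable from $\mathcal M$.

A quantity is *negligible* if it is $\kappa^{-\omega(1)}$. Two sequences of laws are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart.

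**Assumption 1.** The following exist.

1. An indistinguishability obfuscator $\mathcal O$. This is a randomized polynomial-time map on circuits that preserves the function computed, and whose outputs on equivalent circuits of equal size are indistinguishable.
2. An injective polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform seed is indistinguishable from uniform.

The first has been constructed from well-studied subexponential assumptions [16]. The second follows from one-way permutations. It also yields *puncturable pseudorandom functions* (see [17]). For such a function and two points chosen independently of its key, there is a punctured key that evaluates it everywhere else. Given that key, the two missing values are indistinguishable from uniform.

## III. Generalized Comparison Framework

### A. Generation Process of Regrouped Data

A *regrouping* of arity $k$ partitions the $k$ output slots into parts. For each part it draws a fresh observation from a specified source, and fills the slots of that part with specified distinct positions of the observation. It never inspects the features.

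There are finitely many regroupings. Let $\mathcal R_k(\mathcal M)$ be the convex hull of their label laws.

**Lemma 1.** If $\nu\in\mathcal R_k(\mathcal M)$, then an observation from $\nu$ can be generated exactly from at most $k$ observations of $\mathcal M$, by a procedure that does not depend on $\mathbf p$.

### B. Characterization of Replacement

**Theorem 1.** Under Assumption 1,

$$\mathcal M\succeq\mathcal M'\iff\text{every }\nu\in\mathcal M'\text{ lies in }\mathcal R_k(\mathcal M),\text{ where }k\text{ is the arity of }\nu.$$

The implication from right to left is unconditional. If the condition fails, some problem is efficiently learnable from $\mathcal M'$ with zero risk, while every polynomial-time learner using $\mathcal M$ has worst-case expected risk at least $1-\max_a\tau_a$, up to a negligible term.

Appendix A proves Lemma 1 and Theorem 1. The last bound is the risk of the best constant classifier. Thus a finite linear program decides between exact simulation and complete failure.

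### C. Hardness Guarantee

The separations come from a program that reveals labels only when shown data that regrouping cannot produce.

**Theorem 2.** Suppose Assumption 1 holds, and fix $\mathcal M$, $k$ and $\gamma\in(0,1)$. There is a polynomial $m(\kappa)\ge\kappa$ and, for each large $\kappa$, a random pair of polynomial-size circuits

$$P\qquad\text{and}\qquad \mathrm{lab}:\{0,1\}^{5\kappa}\to[K]\cup\{\bot\}$$

with properties (a) and (b) below. Call $z$ *valid* if $\mathrm{lab}(z)\ne\bot$. A *certificate* is a list of $m$ tuples of arity $k$, made of $mk$ distinct valid strings, whose empirical label law is at distance at least $\gamma$ from $\mathcal R_k(\mathcal M)$.

(a) Every class contains $\Omega(2^\kappa)$ strings, and

$$P(W,z)=\begin{cases}\bot&\text{if }z\text{ is invalid},\\ \mathrm{lab}(z)&\text{if }z\text{ is valid and }W\text{ is a certificate},\\ ?&\text{otherwise.}\end{cases}\tag{1}$$

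(b) Let $q_a$ be uniform on $\mathrm{lab}^{-1}(a)$. Suppose a polynomial-time algorithm receives $P$ and observations from $\mathcal M$ with class-conditionals $(q_a)$, and outputs a classifier $g$. Then, for all classes $a,b$, the expected distance between the laws of $g(z)$ under $q_a$ and $q_b$ is negligible.

The proof, in Appendix C, rests on an unconditional coding lemma. A *name* is either a pair $(i,j)\in\{0,1\}^\kappa\times[N]$, with *index* $i$ and *position* $j$, or one of $2K$ *anchors*, two for each class.

**Lemma 2.** Fix a source $\mu$ of arity $N$, an integer $k$ and $\gamma\in(0,1)$. There is a polynomial $m(\kappa)\ge\kappa$ and, for large $\kappa$, a random pair $(Y,\mathrm{List})$ of polynomial-size circuits with the following properties. For each seed $\sigma\in\{0,1\}^\kappa$, the map $Y_\sigma$ labels the names and gives each anchor its own class.

(a) For each $\sigma$, except with probability $2^{-\Omega(\kappa)}$, the empirical law of $(Y_\sigma(i,j))_{j\le N}$ over all $i$ is within $2^{-\kappa/4}$ of $\mu$.

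(b) Except with probability $2^{-\kappa}$, the following holds for all $\sigma$ and all lists $W$ of $m$ tuples of arity $k$ made of distinct names. If the empirical label law of $W$ under $Y_\sigma$ is at distance at least $\gamma$ from $\mathcal R_k(\{\mu\})$, then $\sigma\in\mathrm{List}(W)$.

The circuit $\mathrm{List}$ sees only names, and it works for arbitrary selections among exponentially many of them. Appendix B gives the construction. It combines the robustness of thresholds under bounded independence, an idea used for extractors in [19], [20], with Parvaresh–Vardy codes [21], [22].

## IV. Connecting the Criterion with Specific Tasks

In this section and the next, the classes are $\pm1$ and Assumption 1 is in force. Put $\alpha_j=\mu_S(y_j=+1)$. The matrix $\mathbf M$ of [1] has rows $(\alpha_j,1-\alpha_j)$ and $(\tau_+,\tau_-)$. It has full column rank exactly when some $\alpha_j\ne\tau_+$.

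Identify an arity-one source with its positive proportion. Then $\mathcal R_1(\mathcal M_S)$ is the interval spanned by $\tau_+,\alpha_1,\dots,\alpha_N$, and Theorem 1 gives the following.

**Corollary 1.** $\mathcal M_S$ replaces some pair of distinct arity-one sources if and only if $\mathbf M$ has full column rank.

Clean labels, noisy labels and positive-unlabeled data are all such pairs.

**Corollary 2.** Suppose both classes occur in $S$. Unlabeled data are redundant, meaning $\{\mu_S\}\succeq\mathcal M_S$, if and only if $\min_j\alpha_j\le\tau_+\le\max_j\alpha_j$.

We now treat the four tasks of [1], with $N\ge2$.

### A. Case 1: Comparison Tuples

Here $S$ consists of the vectors in which all positives precede all negatives. Its prior probability $Z=\sum_{t=0}^N\tau_+^t\tau_-^{N-t}$ exceeds both $\tau_+^{N-1}$ and $\tau_-^{N-1}$. Hence

$$\alpha_N=\tau_+^N/Z<\tau_+<1-\tau_-^N/Z=\alpha_1.$$

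The rank condition always holds, and unlabeled data are always redundant.

### B. Case 2: Similar Tuples

Here $\alpha_j=\tau_+^N/(\tau_+^N+\tau_-^N)$, which equals $\tau_+$ only when $\tau_+=1/2$.

At that prior, deleting a position turns similar $(N+1)$-tuples into similar $N$-tuples. In the other direction, every regrouping of arity $N+1$ has at least two independent parts, so it gives positive probability to unequal labels. Balanced similar tuples therefore form a strictly increasing hierarchy in $N$.

### C. Case 3: Mixed-Class Tuples

Here $\alpha_j=(\tau_+-\tau_+^N)/(1-\tau_+^N-\tau_-^N)$, which again equals $\tau_+$ only when $\tau_+=1/2$.

At that prior, $\mathbb E[y_1y_2]=-1/(2^{N-1}-1)$, whereas it equals $1$ for similar tuples. Regrouping can only keep such a correlation or make it zero. Balanced mixed-class and similar tuples are therefore incomparable, whatever their lengths.

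### D. Case 4: Not-All-Negative Tuples

Here $\alpha_j=\tau_+/(1-\tau_-^N)>\tau_+$. The rank condition always holds, and unlabeled data always enlarge the set of efficiently learnable problems.

**Table I.** The four tasks. The semigroup $\Gamma$ is defined in Section V.

| Task | Prior | Full rank | Unlabeled data redundant | $\Gamma$ |
|---|---|---|---|---|
| Comparison | any | yes | yes | $\mathbb N$ |
| Similar or mixed-class | $\tau_+\ne1/2$ | yes | no | $\mathbb N$ |
| Similar or mixed-class | $\tau_+=1/2$ | no | yes | $2\mathbb N$ |
| Not-all-negative | any | yes | no | $\mathbb N$ |

## V. Noisy Annotation

### A. General Formulation

Theorem 1 distinguishes label laws that differ only slightly. We now ask which distinctions survive when the annotator may make errors and the learner must handle all feature distributions.

Let $f_S$ equal $+1$ on $S$ and $-1$ elsewhere. An annotator receives $N$ independent unlabeled instances and reports $f_S(\mathbf y)$, flipped with probability $(1-\rho)/2$, where $0<\rho\le1$. Tuples with either answer are kept. This is the supervision

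$$\mathcal A_\rho(S)=\{\mu_+,\mu_-\},\qquad\mu_\pm\propto\tau^{\otimes N}\cdot(1\pm\rho f_S).$$

Mixing the two sources recovers the stream of annotated tuples, and hence also unlabeled data. In particular, hardness for $\mathcal A_1(S)$ implies hardness for $\mathcal M_S$.

The functions $\chi_T(\mathbf y)=\prod_{j\in T}\big((\mathbf 1[y_j=+1]-\tau_+)/\sqrt{\tau_+\tau_-}\big)$ form an orthonormal basis under the product prior. Write $\hat\nu(T)=\mathbb E_\nu\chi_T$, and define

$$\Gamma(S)=\{\text{finite sums of sizes }|T|\text{ with }\hat\mu_S(T)\ne0\}\subseteq\mathbb N=\{0,1,2,\dots\}.$$

**Lemma 3.** For every $\rho$, the linear span of $\mathcal R_k(\mathcal A_\rho(S))$ is the span of $\{\tau^{\otimes k}\chi_T:T\subseteq[k],\ |T|\in\Gamma(S)\}$.

### B. Distribution-Free Guarantee

Call a class of polynomial-size circuits *PAC learnable* from $\mathcal M$ if the following holds for all large $\kappa$. For every concept $c$ in the class and all $p_\pm$ supported on $c^{-1}(\pm1)$, an algorithm running in time $\mathrm{poly}(\kappa,1/\epsilon)$ outputs two classifiers. With probability at least $2/3$, one of them has risk at most $\epsilon$. Two outputs are allowed because a symmetric constraint need not reveal which class is called positive.

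**Theorem 3.** Let $S$ and $S'$ be binary constraints of any lengths.

(i) If $\Gamma(S')\subseteq\Gamma(S)$, then for every $\rho>0$ there is $\rho'>0$ such that regrouping simulates $\mathcal A_{\rho'}(S')$ exactly from $\mathcal A_\rho(S)$. Every class that is PAC learnable from the former is thus PAC learnable from the latter.

(ii) Otherwise, under Assumption 1, for every $\rho'>0$ there is a class that is PAC learnable from $\mathcal A_{\rho'}(S')$ but not from the noiseless supervision $\mathcal A_1(S)$.

The proofs of Lemma 3 and Theorem 3 are in Appendices D and E.

The rank condition of [1] says precisely that $1\in\Gamma(S)$, that is, $\Gamma(S)=\mathbb N$. This is also the semigroup of ordinary labels. For balanced similar or mixed-class tuples, odd levels vanish by symmetry and level two does not, so $\Gamma=2\mathbb N$. Up to noise, the annotated version of each task in [1] is therefore equivalent to single labels or to pairs. The full framework is much richer.

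**Corollary 3.** For $\tau_+=1/2$, constraints ordered by replacement up to noise, with equivalent ones identified, are order-isomorphic to the nonzero additive submonoids of $\mathbb N$ under inclusion.

*Proof.* Every $\Gamma(S)$ is nonzero because $\mu_S\ne\tau^{\otimes N}$. Conversely, a nonzero submonoid has finitely many positive generators $k_1,\dots,k_r$. Take disjoint groups of positions of these sizes, and require the label product in each group to be $+1$. The nonzero Fourier coefficients are indexed by the unions of groups, so $\Gamma(S)$ is the given submonoid. Apply Theorem 3. ∎

Thus parities of prime lengths form an infinite antichain, and there is no weakest constraint. There is a strongest rank-deficient one, with semigroup $\{0,2,3,4,\dots\}$. The lowest nonzero Fourier level does not determine what is efficiently learnable: some classes can be learned from noisy parities of triples but not from noiseless similarities of pairs.

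## VI. Conclusion

Under Assumption 1, regrouping is the only general way for one tuple supervision to replace another. For noisy binary annotation, the resulting order is inclusion of semigroups, and the rank condition of [1] identifies its top element.

The separating problems are cryptographic constructions. They rule out general replacement theorems and do not imply that any particular benchmark is hard. The running-time exponents depend on the sources and noise rates, which are fixed. Theorem 1 concerns arbitrary families of class-conditional distributions, and the distribution-free classification is proved only in the binary, noisy form of Theorem 3. An exact distribution-free classification, and a proof from weaker assumptions, remain open.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

Given all hidden labels, the instances output by a regrouping are independent with their class-conditional laws, because no position is used twice. The output is therefore an observation from the label law of that regrouping. Choosing the regrouping at random realizes any convex combination. This proves Lemma 1. Running a learner on the simulated data proves sufficiency in Theorem 1.

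Now suppose some $\nu\in\mathcal M'$ of arity $k$ is at distance $2\gamma>0$ from $\mathcal R_k(\mathcal M)$. Apply Theorem 2. For each possible outcome $(P,\mathrm{lab})$, let $p_a$ be the law of $(P,z)$ with $z\sim q_a$, and let $\mathcal F_\kappa$ consist of these vectors $\mathbf p$.

The strings in $m$ observations from $\nu$ are distinct with probability $1-o(1)$, and their empirical label law tends to $\nu$. They therefore form a certificate $W$ with probability $1-o(1)$. Then $P(W,\cdot)$ has zero risk.

For any classifier $g$, let $\delta(g)$ be the largest distance between its output laws on two classes. Then

$$1-R(g)\le\sum_a\tau_a\,p_1(g=a)+\delta(g)\le\max_a\tau_a+\delta(g).\tag{2}$$

By Theorem 2(b), $\mathbb E\,\delta(g)$ is negligible for every polynomial-time learner using $\mathcal M$. This gives the risk bound. By Markov's inequality, risk at most $(1-\max_a\tau_a)/2$ is reached only with negligible probability. ∎

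### B. Proof of Lemma 2

**Step 1: a threshold sampler.** Put $L=\kappa^8$. Let $\xi$ be a sum of $L$ independent signs divided by $\sqrt L$, and let $u$ be an independent uniform $\kappa$-bit string. Every value of $(\xi,u)$ has probability at most $2^{-\kappa}$.

Order these values lexicographically, and list the support of $\mu$ in a fixed order. Cut the values into consecutive intervals, ending each interval when the cumulative probability first reaches the corresponding cumulative mass of $\mu$. This defines a map $\mathrm{Samp}(\xi,u)\in[K]^N$ whose law is within $K^N2^{-\kappa}$ of $\mu$. By the central limit theorem, the $\xi$-coordinates of the interior cuts converge to the corresponding Gaussian quantiles.

*Claim.* There are constants $D\ge1$ and $\eta>0$ such that the following holds for $\kappa\ge1/\eta$ and $r\le k$. Let $(\xi_e,u_e)_{e\le r}$ have any joint law. Suppose that $\|\xi-\zeta\|_\infty\le\eta$ for a random vector $\zeta$ whose mixed moments of degree at most $D$ are within $\eta$ of the standard Gaussian moments. Then the law of $(\mathrm{Samp}(\xi_e,u_e))_{e\le r}$ is within $\gamma/2$ of $\mu^{\otimes r}$.

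If not, there are counterexamples with $D\to\infty$, $\eta\to0$, $\kappa\to\infty$ and a common $r$. By the method of moments, $\zeta$ converges in law to a standard Gaussian vector, and so does $\xi$. The cuts converge, and their limits have Gaussian measure zero. The output law therefore converges to $\mu^{\otimes r}$, a contradiction.

**Step 2: the labels.** Set

$$n=\kappa^2L^{2D},\qquad m=\kappa n,\qquad B=16D+3.$$

Then $Dn<\kappa^B$ for large $\kappa$. Take a field $\mathbb F$ of characteristic two with $L\le|\mathbb F|<2L$, distinct points $x_1,\dots,x_L\in\mathbb F$, and an irreducible $I\in\mathbb F[X]$ of degree $\kappa$.

Given $\sigma$, let $f$ be the polynomial whose $\kappa$ coefficients are the bits of $\sigma$. Define

$$f_b=f^{\kappa^b}\bmod I,\qquad s_\ell=(f_0(x_\ell),\dots,f_{B-1}(x_\ell))\in\Sigma=\mathbb F^B.$$

The alphabet $\Sigma$ has polynomial size.

Draw a $Dn^2$-wise independent function $H:\{0,1\}^\kappa\times[L]\times\Sigma\to\{\pm1\}$. Independently, draw a pairwise independent function $H_0:\{0,1\}^\kappa\to\{0,1\}^\kappa$. Both have uniform values and polynomial-size circuits, obtained from random polynomials over binary fields. Define

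$$\xi(i)=L^{-1/2}\sum_{\ell=1}^LH(i,\ell,s_\ell),\qquad (Y_\sigma(i,j))_{j\le N}=\mathrm{Samp}(\xi(i),H_0(i)).$$

Since $Dn^2\ge2L$, these label vectors are pairwise independent and have the sampler's law. By Chebyshev's inequality, each empirical frequency differs from its mean by more than $2^{-\kappa/3}$ with probability at most $2^{-\kappa/3}$. This proves (a).

**Step 3: splitting $W$ into chunks.** Discard the at most $2K$ tuples that contain an anchor. In each remaining tuple, number the distinct indices in order of appearance. The *shape* of the tuple records the index number and the position in each slot. There are at most $(kN)^k$ shapes.

Because names are distinct, each tuple shares an index with at most $k(N-1)$ others. Greedy coloring therefore splits the tuples into at most $(kN)^{k+1}$ groups, each having one shape and no index shared between tuples. Cut each group into *chunks* of exactly $n$ tuples, and discard the remainders. For large $\kappa$, at most $\gamma m/4$ tuples are discarded in total.

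Suppose the label law of $W$ is at distance at least $\gamma$ from $\mathcal R_k(\{\mu\})$. By convexity, some chunk is at distance more than $\gamma/2$. Call such a chunk *far*.

A chunk determines an array of distinct indices $i_{t,e}$, with $t\in[n]$, $e\in[r]$ and $r\le k$.

**Step 4: a short list of symbols.** A *pattern* is a nonempty set $T\subseteq[r]\times[L]\times\Sigma$ with $|T|\le D$. It is *biased* on a chunk if

$$\Big|\frac1n\sum_{t=1}^n\ \prod_{(e,\ell,s)\in T}H(i_{t,e},\ell,s)\Big|\ge L^{-D}.$$

Let $\Lambda$ be the set of symbols that occur in biased patterns. There are polynomially many patterns, so $\Lambda$ can be computed in polynomial time without knowing $\sigma$.

We show that, except with probability $2^{-\kappa}$, every possible chunk has $|\Lambda|\le Dn$. If $|\Lambda|>Dn$, we can greedily choose $n$ biased patterns, each containing a triple absent from the earlier ones.

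Fix an index array and a sequence of $n$ patterns with this last property. The corresponding $n^2$ products involve at most $Dn^2$ values of $H$. Ordered by pattern and then by row, each product contains a value not used earlier. The products are therefore independent uniform signs. By Hoeffding's inequality, all $n$ patterns are biased with probability at most $(2e^{-\kappa^2/2})^n$.

There are at most $k2^{\kappa kn}$ arrays and, for large $\kappa$, at most $2^{\kappa n}$ pattern sequences. A union bound proves the assertion.

**Step 5: a far chunk reveals many symbols.** We show that a far chunk has $s_\ell\in\Lambda$ for at least $\kappa^3$ values of $\ell$. Suppose not. For a uniformly random row $t$, put

$$\zeta_e=L^{-1/2}\sum_{\ell:\,s_\ell\notin\Lambda}H(i_{t,e},\ell,s_\ell).$$

Then $|\xi(i_{t,e})-\zeta_e|\le\kappa^3/\sqrt L=1/\kappa$.

Expand a mixed moment of $\zeta$ of degree $d\le D$ and cancel squared signs. There are at most $L^d$ terms, each with coefficient $L^{-d/2}$. Each term is either $1$ or the average of a pattern that is not biased, since its symbols lie outside $\Lambda$. The moment is therefore within $L^{-D/2}$ of its value for independent signs. That value tends to the Gaussian moment, because the number of summands is $(1-o(1))L$.

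By the Claim, the joint empirical law of the $r$ label vectors is within $\gamma/2$ of $\mu^{\otimes r}$. Reading the positions prescribed by the shape maps $\mu^{\otimes r}$ to a regrouping law. This contradicts the chunk being far.

**Step 6: recovering the seed.** This is the decoding argument of [21], [22]. For every chunk with $|\Lambda|<\kappa^B$, solve a linear system to find a nonzero polynomial $Q$ over $\mathbb F$ in $B$ variables that vanishes on $\Lambda$ and has degree less than $\kappa$ in each variable.

For a far chunk, $Q(f_0,\dots,f_{B-1})$ has degree less than $B\kappa^2$ and at least $\kappa^3$ roots. For large $\kappa$ it is therefore zero. Hence $f$ is a root, in the field $\mathbb F[X]/(I)$, of

$$Q(Z,Z^\kappa,\dots,Z^{\kappa^{B-1}}).$$

This polynomial has degree less than $\kappa^B$. It is nonzero because distinct monomials of $Q$ give distinct powers of $Z$. In characteristic two, its roots can be found deterministically in time polynomial in its degree and the logarithm of the field size [23].

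Let $\mathrm{List}(W)$ return the seeds corresponding to these roots, over all chunks with $|\Lambda|<\kappa^B$. This proves (b). ∎

### C. Proof of Theorem 2

Replace $\mathcal M$ by the product $\mu$ of its sources, of total arity $N$. This leaves $\mathcal R_k$ unchanged, and an observation from $\mu$ contains an independent observation from every source.

**Construction.** Draw a uniform seed $\sigma$ and the circuits of Lemma 2, conditioned on the event in Lemma 2(a). Encode names as $2\kappa$-bit strings. Set $Y_\sigma=\bot$ on all other strings and on $\bot$.

We use the deterministic encryption of [17], [18]. Draw independent puncturable pseudorandom functions $F_1:\{0,1\}^{2\kappa}\to\{0,1\}^{3\kappa}$ and $F_2:\{0,1\}^{3\kappa}\to\{0,1\}^{2\kappa}$, and put

$$E(w)=\big(F_1(w),\ F_2(F_1(w))\oplus w\big).$$

On input $(\alpha,\beta)$, the map $\mathrm{Dec}$ computes $w=\beta\oplus F_2(\alpha)$. It returns $w$ if $F_1(w)=\alpha$, and $\bot$ otherwise. Thus $\mathrm{Dec}(z)=w$ exactly when $z=E(w)$.

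Let $\mathrm{lab}=Y_\sigma\circ\mathrm{Dec}$, and let $C_\sigma$ compute (1) using $\mathrm{lab}$ as a subroutine. Its distance test is a lookup in a table of at most $(m+1)^{K^k}$ empirical laws. Put $P=\mathcal O(C_\sigma)$. Part (a) follows from Lemma 2(a), since every class occurs in $\mu$.

All circuits obfuscated in this proof are padded to one polynomial size. This size does not depend on the number of observations.

**Lemma 4.** Let a circuit $C$ use the keys only through $Y\circ\mathrm{Dec}$, where $Y$ is a polynomial-size circuit. Let $w_0\ne w_1$ satisfy $Y(w_0)=Y(w_1)$, and let $U$ be a polynomial-size list of other names. Suppose these choices are independent of the keys. Then $(\mathcal O(C),E(U),E(w_0))$ and $(\mathcal O(C),E(U),E(w_1))$ are indistinguishable.

*Proof.* This is the puncturing argument of [17], [18]. Write $z_b=E(w_b)=(\alpha_b,\beta_b)$. In either experiment, make four changes.

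1. Store $z_0,z_1$ in sorted order, and return their common $Y$-value on them. On any other input, return $\bot$ if the computed $w$ is $w_0$ or $w_1$. The function is unchanged, and the key of $F_1$ can now be punctured at $w_0,w_1$.
2. Replace $\alpha_0,\alpha_1$ by independent uniform strings, keeping $\beta_b=F_2(\alpha_b)\oplus w_b$.
3. Except with negligible probability, $\alpha_0,\alpha_1$ are distinct and outside the image of $F_1$. Every other input beginning with one of them is then invalid. Return $\bot$ on such inputs directly, and puncture the key of $F_2$ at $\alpha_0,\alpha_1$.
4. Replace $F_2(\alpha_0)$ and $F_2(\alpha_1)$ by independent uniform strings.

Changes 1 and 3 are indistinguishable by the security of $\mathcal O$. Changes 2 and 4 are indistinguishable by punctured-key security, since $E(U)$ can be computed from the punctured keys. At the end, $z_0,z_1$ are independent uniform strings and enter the circuit symmetrically. The two experiments now coincide. ∎

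**Proof of (b).** Let the learner request at most $q=\mathrm{poly}(\kappa)$ observations. Each experiment below outputs a program, $q$ tuples, and two test strings $z_{a,1},z_{a,2}$ for each class $a$. We show that consecutive experiments are indistinguishable.

*Experiment 0.* Output $P$, genuine observations, and independent test strings $z_{a,e}\sim q_a$. Every string is the encryption of a uniform name with the required label.

*Experiment 1.* For observation $t$, draw a uniform index $i_t$ and use $(Y_\sigma(i_t,j))_j$ as its label vector. Continue to encrypt independent uniform names with those labels. By Lemma 2(a), the law changes by at most $q2^{-\kappa/4}$.

*Experiment 2.* Output $(E(i_t,j))_j$ as observation $t$, and use the encrypted anchors as test strings. Each new name has the same label as the name it replaces. Except with negligible probability, all old and new names are distinct. Fix the names and $Y_\sigma$, which are independent of the keys, and apply Lemma 4 to one replacement at a time.

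The output strings no longer depend on $\sigma$. We now drop the conditioning on Lemma 2(a), at negligible cost.

*Experiment 3.* Put $v=G(\sigma)$, and obfuscate the following circuit $C'_v$ in place of $C_\sigma$.

- It returns $\bot$ if $z$ is invalid.
- Otherwise, it returns $?$ unless $W$ consists of distinct valid strings.
- Otherwise, it decrypts $W$ and applies $\mathrm{List}$. If a returned seed $\sigma'$ has $G(\sigma')=v$, it outputs $C_{\sigma'}(W,z)$. If there is none, it outputs $?$.

Validity does not depend on $\sigma$, so $C'_v$ depends on $\sigma$ only through $v$. By injectivity, only $\sigma$ can pass the check. On the event in Lemma 2(b), every certificate leads to $\sigma$. Hence $C'_v$ and $C_\sigma$ are equivalent, except with negligible probability.

*Experiment 4.* The whole experiment now uses $\sigma$ only through $v$, so we may replace $v$ by a uniform string. With probability $1-2^{-\kappa}$, this string is outside the image of $G$. Then $C'_v$ is equivalent to the circuit $C_0$ that returns $?$ on valid $z$ and $\bot$ otherwise. Obfuscate $C_0$ instead.

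*Experiment 5.* The circuit $C_0$ treats all names alike. Apply Lemma 4, with $Y$ constant on names, to replace the anchors by independent uniform names.

Finally, run the learner on the program and the observations to obtain $g$, and consider

$$\mathbf 1[g(z_{a,1})=g(z_{a,2})]+\mathbf 1[g(z_{b,1})=g(z_{b,2})]-2\cdot\mathbf 1[g(z_{a,1})=g(z_{b,1})]$$

for $a\ne b$. In Experiment 5, the test strings are independent and identically distributed given the keys and $g$, so the mean is zero. In Experiment 0, the mean is

$$\mathbb E\sum_{c\in[K]}\big(q_a(g=c)-q_b(g=c)\big)^2.$$

This is therefore negligible, and the Cauchy–Schwarz inequality gives (b). ∎

### D. Proof of Lemma 3 and Theorem 3(i)

Let $V_k$ be the span of $\mathcal R_k(\mathcal A_\rho(S))$. Every law of arity $k$ has the expansion $\lambda=\tau^{\otimes k}\sum_T\hat\lambda(T)\chi_T$. For nonempty $U$, each of $\hat\mu_\pm(U)$ is a nonzero multiple of $\hat\mu_S(U)$.

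If $\lambda$ is a regrouping law, then $\hat\lambda(T)$ is a product of coefficients $\hat\mu_\pm(U)$, one for each part, whose sizes add up to $|T|$. It therefore vanishes unless $|T|\in\Gamma(S)$.

Conversely, suppose $\hat\mu_S(U)\ne0$. For $U'\subseteq U$, let $\lambda_{U'}$ take the positions in $U'$ from one observation of $\mu_+$ and fill the rest of $U$ with unlabeled points. Then

$$\lambda_{U'}=\tau^{\otimes U}\sum_{T\subseteq U'}\hat\mu_+(T)\chi_T,\qquad\text{so}\qquad\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\lambda_{U'}=\hat\mu_+(U)\,\tau^{\otimes U}\chi_U.$$

Thus $\tau^{\otimes U}\chi_U\in V_{|U|}$. The spaces $V_k$ are closed under tensor products and permutations of positions, and $\tau\in V_1$. This proves Lemma 3.

For Theorem 3(i), let $k$ be the length of $S'$ and put $\pi=\tau^{\otimes k}$. By Lemma 3 and the hypothesis, $\pi f_{S'}=\sum_\lambda c_\lambda\lambda$, where the sum is over the regrouping laws of $\mathcal A_\rho(S)$.

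Fix the parts and positions of a regrouping, and choose the source of each part independently with the annotator's answer probabilities. The resulting mixture is $\pi$. Averaging over all choices of parts and positions gives $\pi=\sum_\lambda w_\lambda\lambda$ with every $w_\lambda>0$. Hence

$$\pi\cdot(1\pm\rho'f_{S'})=\sum_\lambda(w_\lambda\pm\rho'c_\lambda)\lambda$$

has nonnegative coefficients for small $\rho'>0$. After normalization, both sources of $\mathcal A_{\rho'}(S')$ lie in $\mathcal R_k(\mathcal A_\rho(S))$. Apply Lemma 1. ∎

### E. Proof of Theorem 3(ii)

Let $k$ be the length of $S'$, and put $\mathcal R=\mathcal R_k(\mathcal A_1(S))$. Choose $T$ with $\hat\mu_{S'}(T)\ne0$ and $d=|T|\notin\Gamma(S)$. In particular, $1\notin\Gamma(S)$.

For $\theta\in[0,1]$, let $\pi_\theta$ be the law of $k$ independent labels with positive proportion $\theta$. Let $\nu_\theta\propto\pi_\theta\cdot(1+\rho'f_{S'})$ be this law conditioned on a positive answer. By Lemma 3, $\nu_{\tau_+}\notin\mathcal R$, and every law in $\mathcal R$ has one-position marginals $\tau$.

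There are therefore constants $\gamma,c_0>0$ such that every $\theta$ satisfies one of the following.

- A positive answer has probability at least $c_0$, and $\nu_\theta$ is at distance at least $2\gamma$ from $\mathcal R$. By continuity, this covers a neighborhood of $\tau_+$.
- The law $\pi_\theta$ is at distance at least $2\gamma$ from $\mathcal R$. Comparing marginals covers all other $\theta$.

Apply Theorem 2 to $\mathcal A_1(S)$, $k$ and $\gamma$. Instances are pairs $(P',z)$, where $P'$ is any string of the same length as $P$. Each possible $(P,\mathrm{lab})$ defines a concept, with

$$c(P',z)=+1\iff P'=P\text{ and }\mathrm{lab}(z)=+1.$$

Theorem 2(b) and inequality (2), applied to both output classifiers, show that this class is not PAC learnable from $\mathcal A_1(S)$. We now learn it from $\mathcal A_{\rho'}(S')$ under arbitrary $p_\pm$. Take $\epsilon\le1/2$. Each failure probability below is $o(1)$, uniformly in $\epsilon$, $c$ and $p_\pm$.

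**Stage 1: candidate classifiers.** Put $n_1=\lceil\kappa m\epsilon^{-k}\rceil$ and $\beta=1/(\kappa k^2n_1^2)$. Draw $\lceil\beta^{-2}\rceil$ unlabeled instances, and let $U$ be the set obtained. With probability $1-o(1)$, the set $U$ contains every point of mass at least $\beta$. It also meets $X_P=\{(P,z):z\text{ valid}\}$ if $p(X_P)\ge\epsilon$.

Draw $n_1$ annotated tuples. For each well-formed program $P'$ seen in $U$, keep the tuples all of whose instances carry $P'$, are declared valid by $P'$, and lie outside $U$. Form up to two lists $W$: the first $m$ kept tuples, and the first $m$ kept tuples with a positive answer. Each list gives a candidate that predicts $+1$ exactly on the instances $(P',z)$ with $P'(W,z)=+1$. Include the constant $-1$ as a further candidate.

We claim that some candidate agrees with $c$ outside $U$, except on mass at most $\epsilon$. If $p(X_P\setminus U)<\epsilon$, the constant does.

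Otherwise, $P$ is among the programs tried, and each tuple is kept for $P$ with probability at least $\epsilon^k$. The kept tuples are independent with label law $\pi_\theta$, where $\theta$ is the positive proportion in $X_P\setminus U$. Their instances are distinct except with probability $(kn_1)^2\beta=1/\kappa$. By the two alternatives above and the law of large numbers, one of the two lists is complete and is a certificate, with probability $1-o(1)$. Its candidate equals $c$.

**Stage 2: selection.** Write $\Delta(A)=p_+(A)-p_-(A)$. A classifier with positive set $A$ has risk

$$\tau_++(\tau_--\tau_+)\,p(A)-2\tau_+\tau_-\,\Delta(A).\tag{3}$$

Let $\mathcal H$ consist of the singletons of $U$ and the sets $A_g=\{g=+1\}\setminus U$ for all candidates $g$. Put $\epsilon'=\epsilon/(|U|+1)$. Use fresh unlabeled data to estimate $p(A)$ within $\epsilon'$ for all $A\in\mathcal H$.

For an annotated tuple with answer $b$ and independent unlabeled points $x'_j$, conditioning on the labels gives

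$$\mathbb E\Big[b\prod_{j\in T}\big(\mathbf 1_{A_j}(x_j)-\mathbf 1_{A_j}(x'_j)\big)\Big]=\rho'(\tau_+\tau_-)^{d/2}\,\mathbb E_{\tau^{\otimes k}}[f_{S'}\chi_T]\prod_{j\in T}\Delta(A_j).$$

The constant on the right is known and nonzero. By Hoeffding's inequality and a union bound, polynomially many fresh observations estimate $\Delta(A)\Delta(A')^{d-1}$ within $(\epsilon')^{d+1}$ for all $A,A'\in\mathcal H$.

Let $h$ be the largest estimate of $|\Delta(A)|^d$, attained at $A_0$.

- If $h\le(\epsilon')^d$, then every $|\Delta(A)|\le2\epsilon'$, and we estimate all these values by zero.
- Otherwise, $|\Delta(A_0)|^d/h\in[1-\epsilon',1+\epsilon']$. Divide the estimate of $\Delta(A)\Delta(A_0)^{d-1}$ by $h^{(d-1)/d}$. This gives every $\Delta(A)$ within $2\epsilon'$, up to one common sign.

For each choice of that sign, minimize the estimate of (3) over the sets $A_g\cup U'$ with $U'\subseteq U$. The expression is additive, so the candidate and each point of $U$ can be chosen separately.

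For the correct sign, all these risks are estimated within $2\epsilon$. By Stage 1, one of them is at most $\epsilon$. The minimizer therefore has risk at most $5\epsilon$. Output both minimizers and rescale $\epsilon$. ∎
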